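\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\hs}{\mathcal{H}}
\newcommand{\ts}{\mathcal{T}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title[Expected versus empirical risk]{Expected versus empirical risk in Hadamard spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex integral functional can be minimized directly, by the stochastic proximal point algorithm, or indirectly, by minimizing its empirical average over $n$ independent samples. For convex $1$-Lipschitz marginal functions on a separable Hadamard space of diameter $D$, the first method, suitably tuned, has expected error at most $D/\sqrt n$. We prove that every empirical minimizer has expected error $O(D/\sqrt n+\Gamma_n/n)$, where $\Gamma_n$ is a majorizing measure functional playing the role of diameter times dimension. For the worst functional and the worst empirical minimizer, this bound is exact up to universal constants on every bounded closed convex subset of a separable Hilbert space, on balls in hyperbolic space, and on balls about the origin in phylogenetic tree space. In an arbitrary bounded separable Hadamard space we determine the worst case error up to a factor $O(\log^3 n)$. In place of subgradients, the proof uses a comparison principle for suprema of random sums, which reduces the upper bound to an estimate for the stochastic proximal point algorithm itself.
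\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the approximation of convex integral functionals by finite sums. Let $(\hs,d)$ be a separable Hadamard space of diameter $D\in(0,\infty)$, for instance a closed ball in a larger Hadamard space or a convex body in $\R^m$. Let $(S,\mu)$ be a probability space and let $f\colon\hs\times S\to\R$ be such that
\begin{enumerate}
\item $f(\cdot,\xi)$ is convex and $L(\xi)$-Lipschitz for every $\xi$, where $L\in L^2(\mu)$ is positive,
\item $f(x,\cdot)$ is integrable for every $x$.
\end{enumerate}
Given independent samples $\xi_1,\dots,\xi_n$ from $\mu$, the \emph{expected risk} and the \emph{empirical risk} are
\begin{equation}\label{eq:form}
F(x):=\int_S f(x,\xi)\,d\mu(\xi),\qquad F_n(x):=\frac1n\sum_{i=1}^n f(x,\xi_i).
\end{equation}

M.~Ba\v c\'ak \cite{bacak} proposed to minimize $F$ directly by the \emph{stochastic proximal point algorithm} (PPA),
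\begin{equation}\label{eq:sppa}
x_i:=\argmin_{y\in\hs}\Bigl[f(y,\xi_i)+\frac1{2\lambda_i}d(x_{i-1},y)^2\Bigr].
\end{equation}
His growth condition implies our Lipschitz assumption on every ball. One of his motivations was that earlier methods \cite{mm}, and their application to phylogenetics \cite{benner}, could only minimize $F_n$. We ask how much is lost by doing so. Put
\begin{equation*}
\err_n(\hs):=\sup\bigl[\E F(\hat x)-\min F\bigr],
\end{equation*}
where the supremum is over all $(S,\mu)$ and $f$ with $L\equiv1$, and all random variables $\hat x$ with values in the set $\Min F_n$ of empirical minimizers. For comparison, the stochastic PPA achieves error $D/\sqrt n$ in every space (Lemma~\ref{lem:ppa}).

The answer involves the following truncated form of the Fernique--Talagrand functional~$\gamma_1$. For a bounded pseudometric space $T$ with closed balls $B(x,r)$, let
\begin{equation}\label{eq:gamma}
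\Gamma_n(T):=\inf_\pi\,\sup_{x\in T}\int_0^\infty\min\Bigl\{n,\log\frac1{\pi(B(x,r))}\Bigr\}\,dr,
\end{equation}
where $\pi$ runs over finitely supported probability measures on $T$. For the unit ball of $\R^m$ it is of order $\min\{n,m\}$. Our main result, Theorem~\ref{thm:main}, compares $F_n$ with $F$ on the whole of $\hs$ and implies that
\begin{equation}\label{eq:intro}
\err_n(\hs)\le C\Bigl(\frac D{\sqrt n}+\frac{\Gamma_n(\hs)}n\Bigr)
\end{equation}
with a universal constant $C$. Thus the size of the space is divided by $n$, whereas the usual estimate of $\sup|F_n-F|$ gives $\sqrt{m/n}$ in dimension $m$. No local compactness, smoothness or lower curvature bound is needed.

We then prove that \eqref{eq:intro} can be reversed, with another universal constant, for \emph{every} bounded closed convex subset of a separable Hilbert space (Theorem~\ref{thm:hilbert}). The same is true for hyperbolic balls and for balls about the origin in tree space. On the unit ball of the space of trees with $m$ leaves, for example, the sample size needed to guarantee a small error $\eps$ for all empirical minimizers is of order $\eps^{-2}+\eps^{-1}m\log m$. For a general $\hs$ we determine $\err_n(\hs)$ up to a factor $\log^3(2n)$ in terms of its convex subsets (Theorem~\ref{thm:general}). We do not know whether \eqref{eq:intro} itself can always be reversed. All lower bounds refer to the worst empirical minimizer, as in the definition of $\err_n$.

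Let us place these results in the literature. S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan \cite{ssss} discovered that empirical minimizers can fail in Hilbert space. V.~Feldman \cite{feldman} showed that on the unit ball of $\R^m$ they need at least of order $\eps^{-2}+m/\eps$ samples, and D.~Carmon, R.~Livni and A.~Yehudayoff \cite{cly} proved that this many suffice up to a logarithmic factor, with an extension to unit balls of other norms. Their theorem is the closest predecessor of ours. A two-sided estimate for arbitrary convex domains appears to be new even in Euclidean space.

In Hadamard spaces, the rates for empirical minimizers that we know of concern Fr\'echet means and their relatives, or assume a growth condition on $F$ \cite{escande,schoetz,schoetz2}. The obstacle is that the proof in \cite{cly} writes $f(\cdot,\xi)$ as an affine function plus a nonnegative one, using subgradients at a minimizer of $F$. N.~Pischke \cite{pischke} recently obtained the underlying interchange of subdifferential and integral in Hadamard spaces whose tangent cones are Hilbert spaces. In singular spaces, a Hilbertian decomposition with uniform bounds need not exist (Example~\ref{exa:cone}).

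We proceed differently. The stochastic PPA shows that the minimal \emph{value} of $F_n$ cannot be much too low on average. A comparison principle (Lemma~\ref{lem:compare}) turns this information about values into information about all points of $\hs$. It is proved by Lindeberg's replacement method, as in \cite{chatterjee}, and is related to M.~Talagrand's comparison of Gaussian and Bernoulli processes under $\ell^\infty$ control \cite[Chapter~6]{talagrand}. We apply the replacement method to an iterated soft maximum, a device familiar from spin glasses \cite{guerra} and online learning \cite{gg}, and show that it is self-concordant in the sense of \cite{bach} with a constant independent of the number of iterations. The symmetrization with an offset follows \cite{lrs}. The lower bound in Hilbert space combines Talagrand's greedy partitioning scheme with a multiscale version of Feldman's construction.

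\section{Preliminaries}

General references for Hadamard spaces are \cite{book,bh}. These are the complete geodesic spaces in which
\begin{equation}\label{eq:cat}
d(z,\gamma(t))^2\le(1-t)d(z,\gamma(0))^2+t\,d(z,\gamma(1))^2-t(1-t)d(\gamma(0),\gamma(1))^2
\end{equation}
for every point $z$ and every geodesic $\gamma\colon[0,1]\to\hs$. A function is convex if it is convex along geodesics. The distance to a closed convex set is convex and $1$-Lipschitz, and a continuous convex function on a bounded Hadamard space attains its infimum. We write $\co$ for the closed convex hull. The letters $c,C$ denote positive universal constants which may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

The first lemma is the standard regret estimate for implicit steps; compare \cite{mm,bacak}.

\begin{lem}\label{lem:ppa}
Run \eqref{eq:sppa} for $k\ge1$ steps from a fixed point $x_0$, with $\lambda_i=\lambda:=D/(\|L\|_2\sqrt k)$. Then
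\begin{equation*}
k\min F\le\sum_{i=1}^k\E F(x_{i-1})\le\E\min_{y\in\hs}\sum_{i=1}^kf(y,\xi_i)+D\|L\|_2\sqrt k.
\end{equation*}
In particular, a uniformly chosen iterate among $x_0,\dots,x_{k-1}$ has expected error at most $D\|L\|_2/\sqrt k$.
\end{lem}
\begin{proof}
Applying \eqref{eq:cat} along the geodesic from $x_i$ to $y$ and using the minimality of $x_i$, we get
\begin{equation*}
2\lambda[f(x_i,\xi_i)-f(y,\xi_i)]\le d(x_{i-1},y)^2-d(x_i,y)^2-d(x_{i-1},x_i)^2.
\end{equation*}
Also $2\lambda[f(x_{i-1},\xi_i)-f(x_i,\xi_i)]\le\lambda^2L(\xi_i)^2+d(x_{i-1},x_i)^2$. Adding and summing over $i$ gives
\begin{equation*}
\sum_if(x_{i-1},\xi_i)\le\min_y\sum_if(y,\xi_i)+\frac{D^2}{2\lambda}+\frac\lambda2\sum_iL(\xi_i)^2.
\end{equation*}
Take expectations, noting that $x_{i-1}$ and $\xi_i$ are independent.
\end{proof}

Let $N(r)$ be the least number of balls of radius $r$ that cover $T$.

\begin{lem}\label{lem:entropy}
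If $\diam T\le D$, then
\begin{equation*}
\Gamma_n(T)\le3D+2\int_{D/(4n)}^D\min\{n,\log N(r)\}\,dr.
\end{equation*}
If $T$ contains $N$ points at mutual distances greater than $2r$, then $\Gamma_n(T)\ge r\min\{n,\log N\}$.
\end{lem}
\begin{proof}
For each $1\le j\le\lceil\log_2n\rceil$ with $N(2^{-j}D)<\infty$, spread the mass $2^{-j}$ uniformly over the centers of an optimal cover at that scale. Put the remaining mass anywhere. For $r\ge2^{-j}D$ the integrand in \eqref{eq:gamma} is at most $j+\min\{n,\log N(2^{-j}D)\}$, and the radii below $D/n$ contribute at most $D$. Summation gives the first claim. For the second, one of $N$ disjoint balls has measure at most $1/N$.
\end{proof}

Two known results will be used in Section~\ref{sec:sharp}. The \emph{Gaussian width} of a compact set $A$ in Euclidean space is $w(A):=\E\max_{a\in A}\langle\zeta,a\rangle$, where $\zeta$ is a standard Gaussian vector. It satisfies $w(\co A)=w(A)$ and $w(A+A')=w(A)+w(A')$.

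\begin{thm}\label{thm:gauss}
If $A=A_1\cup\dots\cup A_N$, then $w(A)\le\max_iw(A_i)+C\sqrt{\log N}\diam A$. If $A$ contains $N$ points at mutual distances at least $r$, then $r\sqrt{\log N}\le Cw(A)$.
\end{thm}
\begin{proof}
The first statement follows from Gaussian concentration, and the second is Sudakov's inequality. See \cite[Chapters 5 and 13]{blm}.
\end{proof}

For $A\subset[-D,D]^n$, let $\fat(r)$ be the largest size of a set $I$ of coordinates for which there are numbers $t_i$ with the following property: every choice of one of the inequalities $a_i\le t_i$ and $a_i\ge t_i+r$ for each $i\in I$ is realized by some $a\in A$.

\begin{thm}\label{thm:abch}
In the supremum metric, $\log N(r)\le C(1+\fat(cr))\log^2(2nD/r)$ for $0<r\le D$.
\end{thm}
\begin{proof}
See \cite{abch} or \cite[Theorem 12.8]{ab}.
\end{proof}

\section{Main approximation theorem}

We now show that, once its value at a minimizer of $F$ is subtracted, the empirical risk approximates $F-\min F$ everywhere up to a multiplicative and an additive error.

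\begin{thm}[Expected versus empirical risk]\label{thm:main}
Assume that
\begin{enumerate}
\item $\hs$ is a separable Hadamard space of finite diameter $D$,
\item $F$ and $F_n$ are given by \eqref{eq:form} with independent samples from $\mu$,
\item $f(\cdot,\xi)$ is convex and $L(\xi)$-Lipschitz, where $L\in L^2(\mu)$.
\end{enumerate}
Fix $x^*\in\Min F$ and $\eta\in(0,1]$. Put $G:=F-F(x^*)$, $G_n:=F_n-F_n(x^*)$ and
\begin{equation*}
Z_\eta:=\sup_{x\in\hs}\bigl[|G_n(x)-G(x)|-\eta G(x)\bigr].
\end{equation*}
Then
\begin{equation}\label{eq:main}
\E Z_\eta\le C\Bigl(\frac{D\|L\|_2}{\sqrt n}+\frac{\Gamma_n(\hs)}{\eta n}\,\E\max_{i\le n}L(\xi_i)\Bigr).
\end{equation}
If $L$ is constant and $t>0$, then $Z_\eta\le\E Z_\eta+LD\sqrt{2t/n}$ with probability at least $1-e^{-t}$. Finally,
\begin{equation}\label{eq:erm}
F(x)-\min F\le2\,[F_n(x)-\min F_n]+2Z_{1/2}\qquad\text{for all }x\in\hs.
\end{equation}
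\end{thm}

The proof rests on two lemmas in which convexity of the space plays no role.

\begin{lem}\label{lem:soft}
Let $(T,\rho)$ be a bounded pseudometric space, $M\ge1$ and $A>\Gamma_n(T)$. To functions $z\colon T\to\R$ one can assign numbers $\Phi(z)$, depending smoothly on finitely many values of $z$, so that
\begin{enumerate}
\item $\Phi(z)\le\sup z$,
\item $\Phi(z)\ge\sup z-(128M+8)A$ if $z$ is $2n$-Lipschitz,
\item for every $z$ and every $M$-Lipschitz $h$, the function $\psi(t):=\Phi(z+th)$ is Lipschitz and satisfies $|\psi'''|\le\psi''$.
\end{enumerate}
\end{lem}
\begin{proof}
Choose $\pi$, with finite support $T_0$, for which all the integrals in \eqref{eq:gamma} are at most $A$. Put $r_j:=4^{-j}\diam T$ and $\ell_j(x):=-\log\pi(B(x,r_j))$. Let $J$ be the number of integers $j\ge1$ with $r_j>A/n$, so that $r_J\le4A/n$. For $1\le j\le J$ we have $\ell_j(x)<n$, since otherwise the integral would be at least $nr_j>A$. Integration over the intervals $[r_{j+2},r_{j+1}]$ therefore gives
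\begin{equation}\label{eq:cost}
\sum_{j=0}^{J-1}r_j\ell_{j+1}(x)\le\frac{16}3A,\qquad x\in T.
\end{equation}
Set $\beta_j:=1/(24Mr_j)$. For $y\in T_0$ define $\Phi_J(z,y):=z(y)$ and, for $j=J-1,\dots,0$,
\begin{equation*}
\Phi_j(z,y):=\frac1{\beta_j}\log\sum_{y'\in T_0\cap B(y,2r_j)}\pi(y')\exp\bigl(\beta_j\Phi_{j+1}(z,y')\bigr).
\end{equation*}
Fix $y_0\in T_0$ and put $\Phi(z):=\Phi_0(z,y_0)$. Property (1) is immediate.

To prove (2), fix $x\in T$ and let $u_j$ be the minimum of $\Phi_j(z,\cdot)$ over the nonempty set $T_0\cap B(x,r_j)$. For $y$ in this set, $B(y,2r_j)$ contains $B(x,r_{j+1})$. Hence $u_j\ge u_{j+1}-\ell_{j+1}(x)/\beta_j$. Moreover $\Phi(z)\ge u_0$ and $u_J\ge z(x)-2nr_J\ge z(x)-8A$. Now apply \eqref{eq:cost}.

For (3), write $\psi_j(y):=\Phi_j(z+th,y)$, with primes denoting derivatives in $t$. Fix $t$ and consider the Markov chain $y_0,y_1,\dots,y_J$ which at step $j$ moves from $y$ to $y'\in T_0\cap B(y,2r_j)$ with probability
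\begin{equation*}
\pi(y')\exp\bigl(\beta_j[\psi_{j+1}(y')-\psi_j(y)]\bigr).
\end{equation*}
Let $\E_j$ denote expectation given $y_0,\dots,y_j$, and put $b_j:=\psi_{j+1}'(y_{j+1})-\psi_j'(y_j)$. The logarithmic derivative of the transition probability is $\beta_jb_j$. Differentiating the recursion three times, we obtain
\begin{align*}
\psi_j'&=\E_j\psi_{j+1}',\qquad\text{that is, }\E_jb_j=0,\\
\psi_j''&=\E_j\bigl[\psi_{j+1}''+\beta_jb_j^2\bigr],\\
\psi_j'''&=\E_j\bigl[\psi_{j+1}'''+3\beta_jb_j\psi_{j+1}''+\beta_j^2b_j^3\bigr].
\end{align*}
Since $\psi_J'=h$ and $\psi_J''=0$, it follows that $\psi_j'(y_j)=\E_jh(y_J)$, which is bounded, and that
\begin{equation*}
\psi''=\E\sum_j\beta_jb_j^2,\qquad\psi'''=\E\sum_j\beta_j^2b_j^3+3\,\E\sum_{j<k}\beta_j\beta_kb_jb_k^2.
\end{equation*}
We always have $\rho(y_j,y_J)\le\frac83r_j$. Thus $|b_j|\le\frac{16}3Mr_j$ and $\beta_j|b_j|\le\frac14$. With $a_j:=\sqrt{\beta_j}\,|b_j|$ this gives $\beta_j^2|b_j|^3\le\frac14a_j^2$ and
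\begin{equation*}
\beta_j\beta_k|b_j|b_k^2\le\tfrac14\beta_j|b_j||b_k|=\tfrac14\,2^{j-k}a_ja_k.
\end{equation*}
By the Cauchy--Schwarz inequality, $\sum_{j<k}2^{j-k}a_ja_k\le\sum_ja_j^2$. Therefore $|\psi'''|\le(\frac14+\frac34)\psi''$.
\end{proof}

The next lemma replaces signed weights by sparse weights of one sign. This is what will allow us to use convexity.

\begin{lem}[Comparison principle]\label{lem:compare}
Let $g_1,\dots,g_n$ be $1$-Lipschitz functions on a bounded pseudometric space $T$. Let $\eta\in(0,1]$, $M:=16/\eta$ and $p:=\eta^2/16$. If $\sigma_i$ are independent uniform signs and $\nu_i$ are independent Poisson variables with mean $p$, then
\begin{equation*}
\E\sup_T\sum_{i=1}^n(\sigma_i-\eta)g_i\le-M\,\E\inf_T\sum_{i=1}^n\nu_ig_i+129M\,\Gamma_n(T).
\end{equation*}
\end{lem}
\begin{proof}
Take $A>\Gamma_n(T)$ and $\Phi$ from Lemma~\ref{lem:soft}. We claim that for every function $z$ and every $i$,
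\begin{equation}\label{eq:swap}
\E\Phi\bigl(z+(\sigma_i-\eta)g_i\bigr)\le\E\Phi(z-M\nu_ig_i).
\end{equation}
Put $\psi(t):=\Phi(z-\eta g_i+tMg_i)$. Since $Mp=\eta$, the claim reads $\E\psi(\sigma_i/M)\le\E\psi(p-\nu_i)$. Both arguments have mean zero, so we may replace $\psi$ by $R(t):=\psi(t)-\psi(0)-t\psi'(0)$, which is nonnegative. From $|\psi'''|\le\psi''$ and Gronwall's lemma we get
\begin{equation*}
\frac{t^2}{2e}\psi''(0)\le R(t)\le\frac{et^2}2\psi''(0),\qquad|t|\le1.
\end{equation*}
Keeping only the event $\nu_i=1$, we obtain
\begin{equation*}
\E R(\sigma_i/M)\le\frac e{2M^2}\psi''(0)\le pe^{-p}\frac{(1-p)^2}{2e}\psi''(0)\le\E R(p-\nu_i).
\end{equation*}
The middle inequality holds because $pM^2=16\ge e^{2+p}(1-p)^{-2}$ for $p\le1/16$. This proves \eqref{eq:swap}.

Applying \eqref{eq:swap} to one index after another, conditionally on the remaining weights, yields
\begin{equation*}
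\E\Phi\Bigl(\sum_i(\sigma_i-\eta)g_i\Bigr)\le\E\Phi\Bigl(-M\sum_i\nu_ig_i\Bigr).
\end{equation*}
Use property (2) on the left and property (1) on the right, and let $A\to\Gamma_n(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $g_i:=f(\cdot,\xi_i)-f(x^*,\xi_i)$ and consider the random pseudometric $\rho(x,y):=\max_i|g_i(x)-g_i(y)|$. We shall prove that
\begin{equation}\label{eq:empirical}
\E Z_\eta\le C\Bigl(\frac{D\|L\|_2}{\sqrt n}+\frac{\E\Gamma}{\eta n}\Bigr)\quad\text{for every random variable }\Gamma\ge\Gamma_n(\hs,\rho).
\end{equation}
This implies \eqref{eq:main}, because $\rho\le d\cdot\max_iL(\xi_i)$ allows us to take $\Gamma=\Gamma_n(\hs)\max_iL(\xi_i)$.

Fix the sample for a moment and apply Lemma~\ref{lem:compare} on $(\hs,\rho)$ with a parameter $\eta'\in(0,1]$. Given $\sum_i\nu_i=k$, the $\nu_i$ are the occupation numbers of $k$ independent uniform draws from $\{1,\dots,n\}$. Lemma~\ref{lem:ppa}, used for this uniform distribution, gives
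\begin{equation*}
\E\Bigl[\min_\hs\sum_i\nu_ig_i\Bigm|k\Bigr]\ge\frac kn\min_\hs\sum_ig_i-D\Bigl(\frac kn\sum_iL(\xi_i)^2\Bigr)^{1/2}.
\end{equation*}
Since $\E k=pn$, $Mp=\eta'$ and $M\sqrt p=4$, we arrive at
\begin{equation*}
\E_\sigma\sup_\hs\sum_i(\sigma_i-\eta')g_i\le-\eta'\min_\hs\sum_ig_i+4D\Bigl(\sum_iL(\xi_i)^2\Bigr)^{1/2}+\frac{C\,\Gamma}{\eta'}.
\end{equation*}
Now average over the sample. A second application of Lemma~\ref{lem:ppa}, this time for $\mu$, shows that $-\E\min\sum_ig_i\le D\|L\|_2\sqrt n$. Hence
\begin{equation}\label{eq:offset}
\E\sup_\hs\sum_i(\sigma_i-\eta')g_i\le5D\|L\|_2\sqrt n+\frac{C\,\E\Gamma}{\eta'}.
\end{equation}

For $s=\pm1$ let $Z^s:=\sup_\hs[s(G-G_n)-\eta G]$. Evaluation at $x^*$ shows that $Z^s\ge0$, so $Z_\eta\le Z^1+Z^{-1}$. We have
\begin{equation*}
s(G-G_n)-\eta G=\Bigl(s-\frac\eta2\Bigr)(G-G_n)-\frac\eta2(G+G_n).
\end{equation*}
Let $g_i'$ be the functions obtained from an independent second sample. By Jensen's inequality, replacing $G$ by $\frac1n\sum_ig_i'$ can only increase the expected supremum. Exchanging $g_i$ and $g_i'$ at random, and writing $a:=|s-\eta/2|\in[\frac12,\frac32]$, we get
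\begin{equation*}
\E Z^s\le\frac1n\E\sup_\hs\sum_i\Bigl[a\sigma_i(g_i'-g_i)-\frac\eta2(g_i+g_i')\Bigr]\le\frac{2a}n\E\sup_\hs\sum_i\Bigl(\sigma_i-\frac\eta{2a}\Bigr)g_i.
\end{equation*}
As $\eta':=\eta/(2a)$ lies in $[\eta/3,1]$, estimate \eqref{eq:offset} proves \eqref{eq:empirical}.

If $L$ is constant, changing one sample changes $Z_\eta$ by at most $2LD/n$. The deviation bound is then the bounded differences inequality \cite[Theorem 6.2]{blm}. Finally, \eqref{eq:erm} follows from $G\le2G_n+2Z_{1/2}$ and $G_n\le F_n-\min F_n$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

Theorem~\ref{thm:main} contains the upper bound \eqref{eq:intro}. The first term of this bound is needed in every space:
\begin{equation}\label{eq:coin}
\err_n(\hs)\ge\frac D{16\sqrt n}.
\end{equation}
Indeed, take $a,b\in\hs$ and $\theta:=1/(8\sqrt n)$. Let the marginal function be $d(\cdot,a)$ with probability $\frac12+\theta$ and $d(\cdot,b)$ otherwise. Then $F(b)-\min F=2\theta d(a,b)$. The point $b$ minimizes $F_n$ whenever $d(\cdot,a)$ is drawn at most $n/2$ times. By Pinsker's inequality, this has probability at least $\frac12-\theta\sqrt{2n}\ge\frac14$.

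\begin{thm}[Convex sets in Hilbert space]\label{thm:hilbert}
If $\hs$ is a closed convex subset of a separable Hilbert space and has finite diameter $D$, then for every $n$,
\begin{equation*}
\err_n(\hs)\asymp\frac D{\sqrt n}+\frac{\Gamma_n(\hs)}n.
\end{equation*}
\end{thm}

We first find a large tree in $\hs$ and then prune it until its branches can be separated by convex sets. Fix an integer $q\ge32$, a universal constant to be chosen in Lemma~\ref{lem:prune}. Put $Q:=q^4$ and $m_j:=2^{Q^j}$, and let $J$ be the largest integer with $Q^J\le n$. We may assume $J\ge1$, since otherwise $\Gamma_n(\hs)\le QD$ and \eqref{eq:coin} suffices.

\emph{Trees} are finite subsets of $\hs$ with the following recursive structure. A singleton is a tree of \emph{value} zero. Any other tree $X$ has a \emph{level} $j\in\{1,\dots,J\}$ and a \emph{scale} $r>0$, and is the union of $m_j$ trees, its \emph{children}, such that
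\begin{enumerate}
\item the children are at mutual distances at least $r$, and $\diam X\le8r$,
\item every child is a singleton, or has a level $j'>j$ and a scale $r'$ with $q^{3j'}r'\le q^{3j}r$.
\end{enumerate}
The value of $X$ is $Q^jr$ plus the least value of a child. We call $q^{3j}r$ the \emph{size} of $X$. The \emph{nodes} of $X$ are the sets other than singletons among $X$ and its descendants. Note that the children of a node of scale $r$ have diameter at most $8q^{-3}r$.

\begin{lem}\label{lem:tree}
If $V$ is the supremum of the values of all trees, then $\Gamma_n(\hs)\le CQ(D+V)$.
\end{lem}
\begin{proof}
Let $V(A,j,s)$ be the supremum of the values of those trees in $A$ which are singletons, or have level at least $j$ and size at most $s$. It is finite, nondecreasing in $A$ and $s$, and nonincreasing in $j$.

We split a set $A$ of diameter at most $\Delta$ as follows. Put $r:=\Delta/8$. Select points of $A$ one at a time, always outside the balls of radius $2r$ about the earlier ones. The points come in batches $j=1,\dots,J$. Batch $j$ has $m_j$ points, each of which maximizes
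\begin{equation*}
y\mapsto V\bigl(A\cap B(y,r/2),j+1,q^{3j}r\bigr)
\end{equation*}
up to an error $r$ among the points not yet covered. We stop early if $A$ is exhausted. The part of $A$ newly covered by one ball is called a \emph{piece}, and has diameter at most $\Delta/2$.

Suppose that $x\in A$ is still uncovered after batch $j$. The sets $A\cap B(y,r/2)$, with $y$ in that batch, are at mutual distances at least $r$. Joining nearly optimal trees in them gives a tree of level $j$ and scale $r$. Since $x$ was a candidate in each selection, and $Q^jr-r\ge Q^j\Delta/16$, we obtain
\begin{equation}\label{eq:growth}
V(A,j,q^{3j}r)\ge\frac{Q^j\Delta}{16}+V\bigl(A\cap B(x,r/2),j+1,q^{3j}r\bigr).
\end{equation}

Let $\Delta_t:=2^{-t}D$. Split $\hs$ with $\Delta=\Delta_0$, split each resulting piece with $\Delta=\Delta_1$, and continue as long as $\Delta_t>D/n$. Give $\hs$ the weight $\frac12$, and give a piece from batch $j$ the weight of its parent multiplied by $m_j^{-2}$. The weights sum to at most one. Place each weight on a point of its set and complete to a probability measure $\pi$.

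A point $x$ determines a sequence $\hs=A_0\supset A_1\supset\dots\supset A_{t^*}$ of sets containing it, with $\diam A_t\le\Delta_t$. When $A_t$ is split, let $j_t$ be the number of batches after which $x$ is still uncovered. The sequence ends because either $\Delta_{t^*}\le D/n$ or $j_{t^*}=J$. For $t\le t^*$ and $r\ge\Delta_t$ we have $-\log\pi(B(x,r))\le1+2\sum_{i<t}Q^{j_i+1}$. The radii below $\Delta_{t^*}$ contribute at most $n\Delta_{t^*}$ to \eqref{eq:gamma}, and $n<Q^{J+1}$. Consequently the integral in \eqref{eq:gamma} is at most
\begin{equation*}
2D+2Q\sum_ta_t,\qquad a_t:=Q^{j_t}\Delta_t,
\end{equation*}
where the sum is over all $t$ for which $j_t$ is defined.

Call $t$ a \emph{record} if $j_t>\max\{0,j_0,\dots,j_{t-1}\}$. Since $\Delta_t$ decays geometrically, $\sum_ta_t$ is at most $2D$ plus twice the sum over the records. Put $s_t:=q^{3j_t}\Delta_t/8$, and call a record $t$ \emph{strong} if $s_t\ge s_{t'}$ for all later records $t'$. Every other record $t$ has a later strong record $t'$ with $s_t\le s_{t'}$, so that $a_t\le q^{j_t-j_{t'}}a_{t'}$. Distinct records have distinct $j_t$. Hence the sum over the records is at most twice the sum over the strong ones.

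If $t<t'$ are strong records, then $j_{t'}\ge j_t+1$ and $s_{t'}\le s_t$. In particular $\Delta_{t'}\le q^{-3}\Delta_t$, so $A_{t'}\subset A_t\cap B(x,\Delta_t/16)$. By \eqref{eq:growth},
\begin{equation*}
V(A_t,j_t,s_t)\ge a_t/16+V(A_{t'},j_{t'},s_{t'}).
\end{equation*}
For the last strong record, \eqref{eq:growth} gives $V(A_t,j_t,s_t)\ge a_t/16$. Thus the sum over the strong records is at most $16V$.
\end{proof}

\begin{lem}\label{lem:prune}
There are universal constants $q$ and $c_0\in[1/Q,1/4]$ with the following property. In every tree in a Hilbert space one can keep $2^{k_j}$ children of each node of level $j$, where $k_j:=\lfloor c_0Q^j\rfloor$, and delete the others, so that the pruned tree $X$ satisfies
\begin{equation}\label{eq:exposed}
d\bigl(x,\co(X\setminus Y')\bigr)\ge r/8,\qquad x\in Y',
\end{equation}
for every child $Y'$ of every node of scale $r$.
\end{lem}
\begin{proof}
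We work in the finite dimensional span of the tree, and initially all nodes are unpruned. A node $Y$ of level $j$ and scale $r$ satisfies
\begin{equation}\label{eq:width}
w(Y)\le Cq^{2j}r,
\end{equation}
with $C$ independent of $q$. This follows by induction from Theorem~\ref{thm:gauss}, because $\sqrt{\log m_j}\le q^{2j}$ and because $q^{2j'}r'\le q^{2j}r/q$ for a child of level $j'$ and scale $r'$.

Let $Y^1,\dots,Y^p$ be the ancestors of $Y$, beginning with its parent, and let $r_l$ be the scale of $Y^l$. Define the convex set
\begin{equation*}
P:=\sum_{l=1}^p72^l\,\frac r{r_l}\,\co(Y^l-Y^l),
\end{equation*}
with $P=\{0\}$ for the root. The level of $Y^l$ is at most $j-l$, so \eqref{eq:width} gives $w(P)\le Cq^{2j-2}r$.

Choose one representative point in each child of $Y$. If $W$ is a nonempty set of at most $2^{k_j}$ representatives, then $w(\co W+P)\le Cr(\sqrt{k_j}+q^{2j-2})$. Suppose that $N\ge1$ representatives lie within distance $r/4$ of $\co W+P$. Their nearest points in this set are at mutual distances at least $r/2$, and Sudakov's inequality yields $\log N\le C(c_0+q^{-4})Q^j$. We fix $c_0$ small and then $q$ large, so that $N\le m_j^{1/4}$ and $c_0Q\ge1$.

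Now draw $2^{k_j}\le m_j^{1/4}$ representatives independently and uniformly. With probability at least $1-m_j^{-1/2}>0$, each drawn point $y$ satisfies
\begin{equation}\label{eq:far}
d(y,\co W+P)>r/4,
\end{equation}
where $W$ consists of the other draws. In particular the draws are distinct. Fix such an outcome and keep the corresponding children. Do this at every node.

We prove \eqref{eq:exposed} by induction from the root. Keep the above notation, put $Y^0:=Y$, $r_0:=r$ and $Y^{-1}:=Y'$, and let $x\in Y'$ be a surviving point. Suppose that a convex combination $z$ of surviving points outside $Y'$ satisfies $\|z-x\|<r/8$. Let $\alpha_l$ be the total weight of the points from $Y^l\setminus Y^{l-1}$. Then
\begin{equation*}
z-x=\sum_{l=0}^pu_l,\qquad u_l\in\alpha_l\co(Y^l-x),\qquad\|u_l\|\le8\alpha_lr_l.
\end{equation*}
Put $U_l:=u_l+\dots+u_p$, with $U_{p+1}=0$. For $1\le l\le p$, the induction hypothesis at $Y^l$ gives
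\begin{equation*}
\|U_l\|\ge\frac{r_l}8(\alpha_l+\dots+\alpha_p).
\end{equation*}
Hence $\|u_l\|\le64\|U_l\|$ and $\|U_{l+1}\|\le65\|U_l\|$. As $\|U_1\|\le\|z-x\|+\|u_0\|\le9r$, we conclude that
\begin{equation*}
\alpha_lr_l\le72^lr\quad(l\ge1),\qquad1-\alpha_0\le72q^{-3}.
\end{equation*}
The first inequalities show that $U_1\in P$. By the last one, $\alpha_0>0$, so $u_0=\alpha_0(\bar y-x)$ for a convex combination $\bar y$ of surviving points of $Y\setminus Y'$. Then
\begin{equation*}
\|\bar y+U_1-x\|\le\|z-x\|+(1-\alpha_0)\|\bar y-x\|\le r/8+576q^{-3}r.
\end{equation*}
Replacing $x$ and the points making up $\bar y$ by their representatives costs at most $16q^{-3}r$. Since $592q^{-3}<1/8$, this contradicts \eqref{eq:far}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
By \eqref{eq:intro}, \eqref{eq:coin} and Lemma~\ref{lem:tree}, it suffices to show that $\err_n(\hs)\ge cV_0/n$ whenever there is a tree of value $V_0$. Prune such a tree, and label the children of each node of level $j$ by the subsets of $\{1,\dots,k_j\}$. A sequence $I=(I_1,\dots,I_J)$ of such subsets determines a point $x_I$: start at the root and, at a node of level $j$, pass to the child labeled $I_j$. Let $r_j(I)$ be the scale of the node of level $j$ met on the way, or zero if there is none. It depends only on $I_1,\dots,I_{j-1}$, and $\sum_jQ^jr_j(I)\ge V_0$.

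For $j\le J$ and $i\le k_j$ define $K_{j,i}:=\co\{x_I:i\in I_j\}$. There are at most $n$ of these sets. If $i\notin I_j$ and $r_j(I)>0$, none of the points generating $K_{j,i}$ lies in the child selected by $I$ at level $j$. So \eqref{eq:exposed} gives
\begin{equation*}
d(x_I,K_{j,i})\ge r_j(I)/8,\qquad i\notin I_j.
\end{equation*}

Let $\mu$ select each function $d(\cdot,K_{j,i})$ with probability $1/(4n)$, and the zero function otherwise. The sets $K_{j,i}$ have a common point, so $\min F=0$. Let $I_j$ consist of those $i$ for which $(j,i)$ occurs in the sample. Then $F_n(x_I)=0$, so $x_I$ is an empirical minimizer.

Condition on the positions and values of all samples $(j',i)$ with $j'<j$. This fixes $r_j(I)$, and each remaining sample equals a given $(j,i)$ with probability at most $1/(3n)$. The conditional expectation of $|I_j|$ is therefore at most $k_j/3$. Using $k_j\ge c_0Q^j/2$, we obtain
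\begin{equation*}
\E F(x_I)\ge\frac1{32n}\E\sum_j(k_j-|I_j|)\,r_j(I)\ge\frac1{48n}\E\sum_jk_jr_j(I)\ge\frac{c_0V_0}{96n}.\qedhere
\end{equation*}
\end{proof}

In a general Hadamard space we measure the supply of convex sets directly. Let $v(r)$ be the supremum of all $k$ for which there are nonempty closed convex sets $K_1,\dots,K_k\subset\hs$ with the following property: for every $I\subset\{1,\dots,k\}$, some point $x_I$ lies in $K_i$ for all $i\in I$ and is at distance at least $r$ from $K_i$ for all $i\notin I$. Put
\begin{equation*}
\Lambda_n(\hs):=\sup_{r>0}\,r\min\{n,v(r)\}.
\end{equation*}
Taking $K_1$ to be a singleton shows that $\Lambda_n(\hs)\ge D$.

\begin{thm}[Arbitrary Hadamard spaces]\label{thm:general}
For every separable Hadamard space $\hs$ of finite diameter $D$ and every $n$,
\begin{equation*}
c\Bigl(\frac D{\sqrt n}+\frac{\Lambda_n(\hs)}n\Bigr)\le\err_n(\hs)\le C\Bigl(\frac D{\sqrt n}+\frac{\Lambda_n(\hs)\log^3(2n)}n\Bigr).
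\end{equation*}
\end{thm}
\begin{proof}
Take $k=\min\{n,v(r)\}$ sets as above. Let $\mu$ select each $d(\cdot,K_i)$ with probability $1/(2n)$, and the zero function otherwise. Then $\min F=0$. If $I$ is the set of sampled indices, then $x_I\in\Min F_n$ and $\E|I|\le k/2$. Hence $\E F(x_I)\ge rk/(4n)$. Together with \eqref{eq:coin}, this gives the lower bound.

For the upper bound, let $g_i$ and $\rho$ be as in the proof of Theorem~\ref{thm:main}, with $L\equiv1$. Apply Theorem~\ref{thm:abch} to the set $\{(g_1(x),\dots,g_n(x)):x\in\hs\}$. The sublevel sets of the $g_i$ are closed and convex, and the $g_i$ are $1$-Lipschitz, so $\fat(r)\le\min\{n,v(r)\}\le\Lambda_n(\hs)/r$. Lemma~\ref{lem:entropy} now gives $\Gamma_n(\hs,\rho)\le C\Lambda_n(\hs)\log^3(2n)$. It remains to use \eqref{eq:empirical} and \eqref{eq:erm}.
\end{proof}

\section{Applications}

We compute $\err_n$ in linear spaces, in hyperbolic space and in tree space (Examples \ref{exa:lin}--\ref{exa:bhv}), and then derive a local estimate for medians (Example~\ref{exa:median}). The last example explains why we avoided subgradients.

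The following observation is useful for lower bounds. If each of $N$ points is at distance at least $r$ from the closed convex hull of the others, then
\begin{equation}\label{eq:vr}
v(r)\ge k:=\lfloor\log_2N\rfloor.
\end{equation}
To see this, index $2^k$ of the points by the subsets $I$ of $\{1,\dots,k\}$ and put $K_i:=\co\{x_I:i\in I\}$.

\begin{exa}[Linear spaces]\label{exa:lin}
For the unit ball of $\R^m$, Lemma~\ref{lem:entropy} and the usual volume estimates give $\Gamma_n\asymp\min\{n,m\}$. Thus $\err_n\asymp\min\{1,n^{-1/2}+m/n\}$, and the lower bound of \cite{feldman} is exact without the logarithmic factor of \cite{cly}.

Now let $\hs$ be any bounded closed convex subset of a separable Hilbert space. Then
\begin{equation*}
\err_n(\hs)=O(n^{-1/2})\quad\text{if and only if}\quad\log N(r)=O(r^{-2})\text{ as }r\to0.
\end{equation*}
Indeed, by Theorem~\ref{thm:hilbert} and Lemma~\ref{lem:entropy}, both conditions are equivalent to $\Gamma_n(\hs)=O(\sqrt n)$. This identifies the domains on which all empirical minimizers attain the rate of the stochastic PPA.
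\end{exa}

\begin{exa}[Hyperbolic space]\label{exa:hyp}
For a ball of radius $R$ in the hyperbolic space of curvature $-1$ and dimension $m\ge2$,
\begin{equation*}
\err_n\asymp R\min\Bigl\{1,\frac1{\sqrt n}+\frac{m(1+R)}n\Bigr\}.
\end{equation*}
Comparing volumes gives $N(r)\le(4R/r)^me^{2mR}$ for $r\le2R$, and the upper bound follows from Lemma~\ref{lem:entropy} and \eqref{eq:intro}.

For the lower bound, define $\theta\in(0,\pi/3)$ by $\cos\theta=\tanh(R/2)/\tanh R$, so that $2\sin(\theta/2)=1/\cosh(R/2)$. A cap of angular radius $\theta$ occupies at most the fraction $\frac12\sin^{m-1}\theta$ of the sphere. Hence there are $N\ge2$ radii with pairwise angles at least $\theta$, where $\log N\ge cm(1+R)$. By hyperbolic trigonometry, the hyperplane bisecting one radius orthogonally bounds a closed half-space that contains the endpoints of all the other radii. The endpoint of the bisected radius is at distance $R/2$ from this half-space. Apply \eqref{eq:vr} and Theorem~\ref{thm:general}. Negative curvature therefore multiplies the effective dimension by $1+R$, although it does not affect the bound for the stochastic PPA.
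\end{exa}

\begin{exa}[Tree space]\label{exa:bhv}
Let $\ts_m$, $m\ge3$, be the space of rooted phylogenetic trees with $m$ leaves \cite{bhv}. It consists of $(2k+1)!!$ orthants of dimension $k:=m-2$. For the ball of radius $R$ about the origin,
\begin{equation*}
\err_n\asymp R\min\Bigl\{1,\frac1{\sqrt n}+\frac{m\log m}n\Bigr\}.
\end{equation*}
Covering each orthant separately shows that $N(r)\le(2k+1)!!\,(1+4R/r)^k$ for a ball of radius $R$ with any center. Thus
\begin{equation}\label{eq:bhv}
\Gamma_n(B(x,R))\le CRm\log m,\qquad x\in\ts_m,
\end{equation}
which gives the upper bound.

For the lower bound we may assume $k\ge16$, since otherwise \eqref{eq:coin} suffices. A vertex of degree $a+3$ has $(2a+1)!!$ binary resolutions, and $(2a+1)!!\,(2b+1)!!\le(2a+2b+1)!!$. Hence a given set of $j$ interior edges belongs to at most $(2(k-j)+1)!!$ binary topologies. Taking $j=\lceil k/2\rceil$ and selecting greedily, we find at least $k^{k/2}2^{-k}$ binary topologies, any two of which share fewer than $k/2$ interior edges.

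For each selected topology $\tau$, let $x_\tau$ be the tree with all interior edges of length $R/\sqrt k$. The length $x_e$ of a fixed edge is a convex function of $x$, by the description of geodesics in \cite{op}. So $x\mapsto k^{-1/2}\sum_{e\in\tau}x_e$ is convex and $1$-Lipschitz. It equals $R$ at $x_\tau$ and is at most $R/2$ at the other selected trees. Now \eqref{eq:vr} gives $v(R/2)\ge cm\log m$, and Theorem~\ref{thm:general} applies.
\end{exa}

\begin{exa}[Posterior median in tree space]\label{exa:median}
Let $\mu$ be a probability measure on $\ts_m$, such as the posterior distribution in \cite{benner}, from which we draw independent samples. Put $f(x,\xi):=d(x,\xi)-d(o,\xi)$, where $o$ is the origin, and let $x^*\in\Min F$ be a median. No moment assumption is needed. For $t\ge1$ set
\begin{equation*}
\kappa_n:=C\Bigl(\sqrt{\frac tn}+\frac{m\log m}n\Bigr).
\end{equation*}
Apply Theorem~\ref{thm:main} on $B(x^*,r)$. By \eqref{eq:bhv}, with probability at least $1-e^{-t}$ we have $G_n>(G-\kappa_nr)/2$ on this ball. If $G\ge\kappa_nr$ on its boundary sphere, then $G_n$ is positive there, and by convexity all empirical medians lie in the ball.

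In particular, if $G\ge\alpha\,d(\cdot,x^*)^2$ on $B(x^*,r_0)$ and $\kappa_n\le\alpha r_0$, then with this probability all empirical medians are within $\kappa_n/\alpha$ of $x^*$. If instead $G\ge\alpha\,d(\cdot,x^*)$, we may let $r\to0$, the events in question being nested. Then $x^*$ is the only empirical median with probability at least $1-e^{-t}$, as soon as $n\ge C(t\alpha^{-2}+\alpha^{-1}m\log m)$.
\end{exa}

\begin{exa}[Absence of a Hilbertian linearization]\label{exa:cone}
One might hope for a universal constant $A$ such that, whenever $L\equiv1$, there are maps $u$ and $\phi$ into a Hilbert space with
\begin{equation}\label{eq:linear}
f(x,\xi)\ge f(x^*,\xi)+\langle u(\xi),\phi(x)\rangle,\qquad\E u(\xi)=0,
\end{equation}
where $\|u\|_2\le A$ and $\|\phi(x)\|\le d(x,x^*)$. Cones over expanders, studied in \cite{kondo}, show that there is no such constant.

By \cite{lps}, there are $\lambda<1$ and arbitrarily large regular graphs of a fixed degree and girth at least any given $g$, whose random walk operator has norm at most $\lambda$ on functions of mean zero. Give the edges length $2\pi/g$. The Euclidean cone over such a graph is a Hadamard space \cite{bh}. Let $\hs$ be its unit ball about the apex $o$, let $\xi$ be a uniform vertex on the unit sphere, and put $f(x,\xi):=d(x,\xi)$. If the graph is large enough, each of its points is at distance at least $\pi$ from half of the vertices or more. For those vertices $d(x,\xi)=1+d(x,o)$ along the corresponding ray, so $o\in\Min F$.

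Let $\xi'$ be reached from $\xi$ by $k:=\lfloor g/(4\pi)\rfloor$ steps of the walk. Then $d(\xi,\xi')\le\frac12$. Taking $x^*=o$ and $x=\xi'$ in \eqref{eq:linear} gives
\begin{equation*}
-\tfrac12\ge\E\langle u(\xi),\phi(\xi')\rangle\ge-A\lambda^k,
\end{equation*}
which fails for large $g$. Theorem~\ref{thm:main} nevertheless holds on all these spaces with the same constant.
\end{exa}

\end{document}
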